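# Exact Minimax Bahadur Risk in Lipschitz Regression with an Unknown Symmetric Error Density

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 62G08; Secondary 62G20, 60F10.
*Key words and phrases.* Nonparametric regression, Bahadur efficiency, Chernoff function, adaptive estimation.
*Abbreviated title.* Bahadur Risk with Unknown Error Density.

**Abstract**

A Lipschitz or $\alpha$-Hölder ($\alpha\le1$) regression on $R^d$ is estimated at a point with tolerance $c$. The errors have an unknown symmetric unimodal density with Fisher information at most $J$. We ask whether one estimator, using a bounded window of observations, can attain for every such density the exact Bahadur exponent of the problem in which the density is known. A large enough window allows this if $c\sqrt J<\pi$, and no window does if $c\sqrt J>\pi$. For small $c\sqrt J$, the window needed for a known density already suffices if and only if $d>2\alpha$. In the univariate Lipschitz case it must be widened by a factor tending to $1.2172\ldots$ as $c\sqrt J\to0$.

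## 1 Introduction

Suppose that we observe
$$Y_{in}=f(i/n)+\xi_{in},\qquad i\in Z^d,\quad n=1,2,\dots,\tag{1}$$
where $f$ lies in the class
$$\Sigma=\{f:\ |f(t)-f(t')|\le L|t-t'|^\alpha\}$$
with known $L>0$ and $0<\alpha\le1$. The errors are independent with a common density $p$, and $P_{f,p}$ is the law of the data. The value $f(0)$ is to be estimated to within a fixed $c>0$. We write $N=n^d$.

**Assumption 1.** *The density $p$ is even and nonincreasing on $[0,\infty)$. Its square root is absolutely continuous, and $I(p)=4\int((\sqrt p)')^2<\infty$.*

Let $\mathcal P(J)$ be the set of such densities with $I(p)\le J$. Put
$$\rho_{pq}(u)=\int\sqrt{p(x-u)q(x)}\,dx,\qquad \rho_p=\rho_{pp}.$$
Let $B$ be the ball $\{t:L|t|^\alpha\le c\}$, let $V$ be its volume, and set
$$\mathcal E(p)=-\int_B\log\rho_p(2c-2L|t|^\alpha)\,dt .$$
We call an estimator *efficient at $p$* if
$$\limsup_{n\to\infty}\frac1N\log\sup_{f\in\Sigma}P_{f,p}\big(|\hat f_n-f(0)|>c\big)\le-\mathcal E(p).\tag{2}$$

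Korostelev and Spokoiny (1995) found the limit of the minimax Bahadur risk for $d=\alpha=1$ and a known density $e^{-H}$, with $H$ strictly convex and $H'/H\to0$. For symmetric $p$ their limit is $-\mathcal E(p)$. The same value is optimal for all $d$ and $\alpha$ under Assumption 1, provided $\rho_p(2c)>0$ (Proposition 1 and Theorem 2 below).

Their estimator uses only the observations in $B$, but it is built from the likelihood. This raises the question studied here: *must $p$ be known, and if not, how far beyond $B$ must the estimator look?*

Let $W_\lambda$ be the ball about the origin of volume $(1+\lambda)V$. Call $\lambda\ge0$ *sufficient* if some estimator based on the observations in $W_\lambda$ is efficient at every $p\in\mathcal P(J)$. Let $\lambda^*$ be the infimum of the sufficient values, and put
$$\gamma=c\sqrt J,\qquad \nu=d/\alpha .$$
Our first result is that there is a critical tolerance:
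$$\lambda^*<\infty\ \text{ if }\ \gamma<\pi,\qquad\qquad\lambda^*=\infty\ \text{ if }\ \gamma>\pi.\tag{3}$$
We do not treat the case $\gamma=\pi$.

The second result concerns small $\gamma$. Define
$$w(u)=\nu(1-u)^{\nu-1},\qquad k(\omega)=\int_0^1w(u)\cos\omega u\,du,\qquad\kappa_\nu=-\inf_\omega k(\omega).$$
Then
$$\kappa_\nu\le\lambda^*\le\kappa_\nu+21\gamma^2\qquad\text{for }\gamma\le1,\tag{4}$$
and there are three regimes:
$$\begin{array}{ll}
d<2\alpha:&\kappa_\nu>0;\\
d=2\alpha:&\kappa_\nu=0,\ \text{ but }\lambda^*\asymp\gamma^2\text{ as }\gamma\to0;\\
d>2\alpha:&\lambda=0\text{ is sufficient whenever }\gamma\le\gamma_\nu,\text{ for some }\gamma_\nu>0 .
\end{array}\tag{5}$$
Since $\mathcal P(J)$ grows with $J$, the ball $B$ is never enough when $d\le2\alpha$. For a Lipschitz regression and small $\gamma$, ignorance of the density therefore costs no extra observations exactly when $d\ge3$.

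Finally, suppose that the whole infinite design may be used. Then one estimator is efficient at every $p$ that satisfies Assumption 1, $\rho_p(2c)>0$ and $\int\log(1+|x|)p(x)\,dx<\infty$ (Theorem 3). This covers all symmetric densities considered by Korostelev and Spokoiny.

**Example 1.** Let $d=\alpha=1$ and $J=\sigma^{-2}$. The class $\mathcal P(J)$ contains the Gaussian density of variance $\sigma^2$, for which $\mathcal E=c^3/(3L\sigma^2)$. It also contains the Laplace density of scale $\sigma$ and the Cauchy density of scale $\sigma/\sqrt2$. The critical tolerance is $c=\pi\sigma$. Since $k(\omega)=\sin\omega/\omega$, the critical half-width of the window is
$$\big(1.21723\ldots+O(c^2/\sigma^2)\big)\,c/L,$$
compared with $c/L$ for a known density.

For deviations of the usual order, symmetric errors can be treated as if their law were known. This is due to Stein (1956), Beran (1974) and Stone (1975) for location. For regression see Linton and Xiao (2007) and Chichignoud and Lederer (2014). Finite-sample results for location are given by Gupta, Lee and Price (2023), Compton and Valiant (2025) and Wang and Gao (2026). To our knowledge, none of these gives the exact exponent at a fixed tolerance. For a known error law, the large deviation theory was developed by Korostelev (1996) and Puhalskii and Spokoiny (1998).

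The closest earlier work is Rukhin (1982), who gave necessary and sufficient conditions for adaptive attainment of Chernoff exponents in finite decision problems. Proposition 2 below is a condition of his type. A critical amount of training data appears, for finite alphabets, in Boroumand and Guillén i Fàbregas (2022). Our estimator combines the universal test of Hoeffding (1965) with the interval-median device of Korostelev and Spokoiny. The clipped likelihood ratios in its analysis come from Huber (1965) and Birgé (1983). The positivity of $k$ for $\nu>2$ is the criterion of Pólya (1949). We make no claim of computational efficiency.

Section 2 contains the lower bounds and Section 3 the estimator. The lemmas are proved in Section 4.

Dividing the data by $2c$, we assume from now on that $c=1/2$. Then $\|(\sqrt p)'\|\le\gamma$ on $\mathcal P(J)$, where $\|\cdot\|$ is the $L^2$ norm. With $u(t)=(1-2L|t|^\alpha)_+$, polar coordinates give
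$$\int_{W_\lambda}\phi(u(t))\,dt=V\Big[\int_0^1\phi(u)w(u)\,du+\lambda\phi(0)\Big].\tag{6}$$
For real even $a,b\in L^2$, with unitary Fourier transforms $\hat a,\hat b$, we write
$$\langle a,b\rangle_u=\int a(x-u)b(x)\,dx=\int\hat a(\omega)\hat b(\omega)\cos\omega u\,d\omega .$$
For a positive function $\rho$ on $[0,1]$ put
$$k_\rho(\omega)=\int_0^1\frac{w(u)}{\rho(u)}\cos\omega u\,du .$$

## 2 Lower Bounds

We first check that (2) cannot be improved, even when $p$ is known. The argument is the two-point argument of Korostelev and Spokoiny.

**Proposition 1.** *Let Assumption 1 hold and $\rho_p(1)>0$. Then every estimator satisfies*
$$\liminf_{n\to\infty}\frac1N\log\sup_{f\in\Sigma}P_{f,p}\big(|\hat f_n-f(0)|>c\big)\ge-\mathcal E(p).$$

**Proof** The function $\rho_p$ is continuous and nonincreasing on $[0,\infty)$ (Lemma 1 below). Choose $c'>c$ with $\rho_p(2c')>0$, and put $f_\pm=\pm(c'-L|t|^\alpha)_+$. Let $X$ be the log-likelihood ratio of $f_+$ to $f_-$. Let $P^{(\mu)}$ be the product law whose $i$th density is proportional to $\sqrt{p(y-f_+(i/n))\,p(y-f_-(i/n))}$.

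The two error probabilities add up to at least
$$\int\min(dP_{f_+,p},dP_{f_-,p})=\prod_i\rho_p(2f_+(i/n))\cdot E^{(\mu)}e^{-|X|/2}.$$
Under $P^{(\mu)}$, $X$ is a sum of $O(N)$ independent symmetric terms. Their variances are bounded because $\sqrt{xy}\log^2(x/y)\le3(x+y)$. By Jensen's inequality the expectation is at least $\exp(-O(\sqrt N))$. Let $n\to\infty$ and then $c'\downarrow c$. ¶

Call a density $e^{-H}$ *regular* if $H$ is smooth and $H''$ lies between two positive constants. Regular densities satisfy both assumptions of Korostelev and Spokoiny. For regular $p,q$ and $0\le s\le1$ put
$$\Phi(s)=-\int_{W_\lambda}\log\Big[\int p^s(x-u(t))\,q^{1-s}(x)\,dx\Big]dt,$$
$$\Psi(s)=\Phi(s)-s\mathcal E(p)-(1-s)\mathcal E(q).$$

**Proposition 2.** *If $\Psi<0$ on $[0,1]$, then no estimator based on $W_\lambda$ is efficient at both $p$ and $q$.*

**Proof** By continuity, the hypothesis persists when $u(t)$ is replaced in $\Phi$ by $u(t)+\delta$, for a small $\delta>0$. Make this replacement and put $f_\pm=\pm(u+\delta)/2\in\Sigma$.

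Let $s$ maximize $\Psi$. Let $P^{(\mu)}$ be the product law on the window with densities proportional to $p^s(y-f_+(i/n))\,q^{1-s}(y-f_-(i/n))$. The individual log-likelihood ratios have bounded variances. Hence, in $P^{(\mu)}$-probability,
$$\frac1N\log\frac{dP^{(\mu)}}{dP_{f_+,p}}\to\Phi(s)+(1-s)\Phi'(s)=\mathcal E(p)+\Psi(s)+(1-s)\Psi'(s),$$
$$\frac1N\log\frac{dP^{(\mu)}}{dP_{f_-,q}}\to\Phi(s)-s\Phi'(s)=\mathcal E(q)+\Psi(s)-s\Psi'(s).$$
At a maximum point, $(1-s)\Psi'(s)\le0\le s\Psi'(s)$. So the two limits are below $\mathcal E(p)-\varepsilon$ and $\mathcal E(q)-\varepsilon$, respectively, for some $\varepsilon>0$.

One of the events $\{\hat f_n\le0\}$ and $\{\hat f_n>0\}$ has $P^{(\mu)}$-probability at least $1/2$. Thus, for each large $n$, at least one of the inequalities
$$P_{f_+,p}(\hat f_n\le0)\ge\tfrac13e^{-N(\mathcal E(p)-\varepsilon)},\qquad P_{f_-,q}(\hat f_n>0)\ge\tfrac13e^{-N(\mathcal E(q)-\varepsilon)}$$
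holds. Since $f_+(0)>c$ and $f_-(0)<-c$, (2) cannot hold for both densities. ¶

**Theorem 1.** *Suppose that either*

*(i) $\gamma>\pi$ and $\lambda\ge0$ is arbitrary, or*

*(ii) $\lambda<-\inf_\omega k_{\rho_\varphi}(\omega)$ for a centered Gaussian density $\varphi$ with $I(\varphi)<J$.*

*Then there are regular $p,q\in\mathcal P(J)$ such that no estimator based on $W_\lambda$ is efficient at both.*

**Proof** (i) Let $\chi_b(x)=b^{-1}\cos^2(\pi x/2b)$ on $[-b,b]$, so that $\|(\sqrt{\chi_b})'\|=\pi/(2b)$. Take $b=\pi/(2\gamma)<1/2$. Choose $b<b_1<b_2<1/2$, with $b_1$ so close to $1/2$ that
$$(1-b-b_1)^{\nu+2}<\tfrac14(1-2b)^{\nu+2}.\tag{7}$$
This is possible because at $b_1=1/2$ the right side is $2^\nu$ times the left side.

Let $q=\chi_b*N(0,\sigma^2)$ and $p=\chi_{b_2}*N(0,\tau^2)$. Convolution does not increase the Fisher information, and it preserves strong log-concavity (see Saumard and Wellner, 2014). Convolution with $N(0,\sigma^2)$ also gives $H''\le\sigma^{-2}$. So $p$ and $q$ are regular members of $\mathcal P(J)$.

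For $0\le u\le1$, let $\mu_u$ be $q$ conditioned on $[u-b_1,u+b_1]$. Writing $\mathrm{KL}$ for the Kullback–Leibler divergence, put
$$A_p=\int_{W_\lambda}\mathrm{KL}\big(\mu_{u(t)}\,\|\,p(\cdot-u(t))\big)\,dt,\qquad A_q=\int_{W_\lambda}\mathrm{KL}\big(\mu_{u(t)}\,\|\,q\big)\,dt .$$
Jensen's inequality gives $\Phi(s)\le sA_p+(1-s)A_q$. By Proposition 2 it is enough to arrange that $A_q<\mathcal E(q)$ and $A_p<\mathcal E(p)$.

As $\sigma\to0$, we have $-2\sigma^2\log q(x)\to(|x|-b)_+^2$ uniformly on compact sets. Moreover $q(x)\le\sigma^{-1}\exp\{-(|x|-b)_+^2/2\sigma^2\}$ for all $x$. Laplace's method gives, uniformly in $u\in[0,1]$,
$$-2\sigma^2\log\rho_q(u)\to\tfrac14(u-2b)_+^2,$$
$$2\sigma^2\,\mathrm{KL}(\mu_u\|q)=-2\sigma^2\log\int_{u-b_1}^{u+b_1}q\ \to\ (u-b-b_1)_+^2 .$$
For $0\le x\le1$, the integral $\int_0^1(u-x)_+^2w(u)\,du$ is a constant multiple of $(1-x)^{\nu+2}$. The term with $\lambda$ in (6) vanishes in the limit. So (7) gives $A_q<\mathcal E(q)$ for small $\sigma$.

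Fix such a $\sigma$ and let $\tau\to0$. The densities $\mu_u$ are uniformly bounded, and $p$ stays bounded away from zero on $[-b_1,b_1]$. Hence $A_p$ stays bounded. On the other hand $\mathcal E(p)\to\infty$, because $\rho_p(u)\to0$ for $u>2b_2$. This proves (i).

(ii) Put $a=\sqrt\varphi$ and $\rho=\rho_\varphi$. For an even, smooth, compactly supported $v$ that is orthogonal to $a$, let
$$p=\frac{(a+\varepsilon v)^2}{1+\varepsilon^2\|v\|^2},\qquad q=\frac{(a-\varepsilon v)^2}{1+\varepsilon^2\|v\|^2}.$$
For small $\varepsilon$ these are regular members of $\mathcal P(J)$. The function $\Psi=\Psi(\varepsilon,s)$ is smooth, and $\Psi(0,s)=-(2s-1)^2\mathcal E(\varphi)$. Therefore $\partial_s^2\Psi\le-4\mathcal E(\varphi)$ for small $\varepsilon$, and
$$\max_s\Psi(\varepsilon,s)\le\Psi(\varepsilon,\tfrac12)+\frac{(\partial_s\Psi(\varepsilon,\frac12))^2}{8\mathcal E(\varphi)}.\tag{8}$$
Here $\partial_s\Psi(\varepsilon,\frac12)=\varepsilon\ell(v)+O(\varepsilon^2)$, where $\ell$ is a linear functional.

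The continuous even function $\lambda+k_\rho$ is negative on an open set. So the bounded quadratic form
$$A(v)=\int(\lambda+k_\rho(\omega))\,|\hat v(\omega)|^2\,d\omega$$
is negative definite on an infinite-dimensional space of real even functions. By approximation, it is negative definite on a three-dimensional space of even, smooth, compactly supported functions. In this space choose $v$ with $\|v\|=1$, $v\perp a$ and $\ell(v)=0$.

Since $a$ and $v$ are even,
$$\frac{\rho_p(u)+\rho_q(u)}2=\frac{\rho(u)+\varepsilon^2\langle v,v\rangle_u}{1+\varepsilon^2},\qquad\rho_{pq}(u)=\frac{\rho(u)-\varepsilon^2\langle v,v\rangle_u}{1+\varepsilon^2}.$$
By (6) and the inequality between the geometric and arithmetic means,
$$\frac{\Psi(\varepsilon,\frac12)}V\le\int_0^1w(u)\log\frac{\rho(u)+\varepsilon^2\langle v,v\rangle_u}{\rho(u)-\varepsilon^2\langle v,v\rangle_u}\,du+\lambda\log\frac{1+\varepsilon^2}{1-\varepsilon^2}=2\varepsilon^2A(v)+O(\varepsilon^4).$$
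The last term in (8) is $O(\varepsilon^4)$. Hence $\Psi<0$ for small $\varepsilon\ne0$, and Proposition 2 applies. ¶

Part (i) is the second half of (3). In part (ii) we have $\rho_\varphi(u)=\exp(-\theta^2u^2/2)$, where $\theta\in(0,\gamma)$ is arbitrary. Letting $\theta\to0$ gives $\lambda^*\ge\kappa_\nu$ for every $\gamma$. For $\nu=2$, letting $\theta\to\gamma$ and taking $\omega=2\pi$ gives
$$\lambda^*\ge-2\int_0^1(1-u)e^{\gamma^2u^2/2}\cos2\pi u\,du=\frac{\gamma^2}{4\pi^2}+O(\gamma^4).\tag{9}$$

**Remark** Without symmetry no bounded window suffices, even if the errors have mean, median and mode zero. To see this, take $p=\varphi$ and $q=\varphi\cdot(1+\varepsilon v)$. Here $v$ is odd, smooth, compactly supported away from $0$, and orthogonal to $x\varphi$ and $\mathrm{sign}(x)\varphi$.

By reflection, $\mathcal E(q)$ is even in $\varepsilon$. So (8) gives
$$\max_s\Psi\le-\frac{\varepsilon V}2\int v(x)\int_0^1w(u)\varphi(x-u/2)\,du\,dx+O(\varepsilon^2).$$
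The odd part of the inner integral, divided by $\varphi(x)$, grows exponentially. It is therefore not a combination of $x$ and $\mathrm{sign}(x)$, and $v$ can be chosen to make the first term negative. Thus (2) fails for $p$ or for $q$. For asymmetric $q$, the exponent of Korostelev and Spokoiny is at least $\mathcal E(q)$, so it cannot be attained adaptively either.

## 3 Efficient Estimator for an Unknown Density

Fix $\lambda\ge0$ and a family $\mathcal Q\subset\mathcal P(J)$ on which $\rho_p(1)\ge r>0$. In this section and the next, the constants and the phrase "$n$ large" depend only on $d,\alpha,L,\gamma,r,\lambda$.

Put $m=\lceil\log n\rceil$. Divide the design points of $W_\lambda$ into nonempty cells $\Delta_j$ by a grid of cubes of side $n^{-1/2}$. Let $n_j$ be the number of points in $\Delta_j$, and let $t_j$ be one of them. Let $\mathcal V$ be the set of right-continuous step functions $v:R^1\to[1/m,m]$ with at most $4\gamma m$ jumps. The misfit of a pair $(f,p)$ is measured by
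$$D_n(f,p)=\sum_j\ \sup_{v\in\mathcal V}\Big\{\sum_{i/n\in\Delta_j}\log v(Y_{in})-n_j\log\int v(y)\,p(y-f(t_j))\,dy\Big\}.$$
Put also
$$\eta_n(p)=\Big(\int\min(p,1/m)\,dx\Big)^{1/2}.$$
This quantity is at most $1$ and tends to zero for each $p$.

**Lemma 1.** *Let $p,q\in\mathcal P(J)$. Then $p\le\gamma$. The function $\rho_{pq}$ is even, nonincreasing on $[0,\infty)$ and $\gamma$-Lipschitz. Moreover*
$$\rho_p(1)\ge\max\Big\{1-\frac{\gamma^2}2,\ \frac{(1-\gamma/\pi)_+^4}{(1+\gamma)^2}\Big\}.$$

In particular $\eta_n(p)^2\ge\min\{1,1/(m\gamma)\}$, so that $\eta_n(p)\ge1/m$ for large $n$.

**Lemma 2.** *For large $n$, all $f\in\Sigma$ and all $p\in\mathcal Q$, we have $E_{f,p}\exp D_n(f,p)\le\exp(CN/m)$.*

**Assumption 2.** *For all distinct $p,q\in\mathcal Q$ and all $\omega$, with $\bar\rho=(\rho_p+\rho_q)/2$,*
$$\lambda+k_{\bar\rho}(\omega)\ge\frac{5\gamma^2}{r^2(1+\omega^2)}.$$

**Lemma 3.** *Under Assumption 2 there is a constant $C_0$ with the following property. For large $n$, all $p,q\in\mathcal Q$, all $f,g\in\Sigma$ with $|f(0)-g(0)|\ge1$, and all data,*
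$$D_n(f,p)+D_n(g,q)\ge N\big[\mathcal E(p)+\mathcal E(q)-C_0\eta_n(p)-C_0\eta_n(q)\big].$$

**Lemma 4.** *We have $\kappa_\nu>0$ for $1\le\nu<2$, and $\kappa_\nu=0$ for $\nu\ge2$. If $\gamma\le1$ and $p,q\in\mathcal P(J)$, then $|k_{\bar\rho}-k|\le\gamma^2$. If in addition $\nu>2$, there are positive $c_\nu,C_\nu$ depending only on $\nu$ such that*
$$k_{\bar\rho}(\omega)\ge\frac{c_\nu-C_\nu\gamma^2}{1+\omega^2}.$$

Now form the set of plausible pairs
$$\mathcal C_n=\big\{(f,p)\in\Sigma\times\mathcal Q:\ D_n(f,p)<N[\mathcal E(p)-C_0\eta_n(p)]\big\}.$$
Let $f_n^*$ be the midpoint of the smallest closed interval containing $\{f(0):(f,p)\in\mathcal C_n\}$. Put $f_n^*=0$ if this set is empty or unbounded. The functions $D_n$, $\mathcal E$ and $\eta_n$ are continuous in the values $f(t_j)$ and in $p\in L^1$. All suprema can therefore be taken over countable sets, and $f_n^*$ is measurable.

**Theorem 2.** *Under Assumption 2, for large $n$ and every $p\in\mathcal Q$,*
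$$\sup_{f\in\Sigma}P_{f,p}\big(|f_n^*-f(0)|>c\big)\le\exp\{-N[\mathcal E(p)-C\eta_n(p)]\}.$$
*In particular, $f_n^*$ is efficient at every $p\in\mathcal Q$. Assumption 2 holds in each of the following cases:*

*(a) $\mathcal Q$ consists of one density and $\lambda=0$;*

*(b) $\lambda\ge r^{-1}+5\gamma^2r^{-2}$;*

*(c) $\mathcal Q=\mathcal P(J)$, $\gamma\le1$, $r=1/2$ and $\lambda\ge\kappa_\nu+21\gamma^2$;*

*(d) $\mathcal Q=\mathcal P(J)$, $\nu>2$, $\gamma\le\gamma_\nu$, $r=1/2$ and $\lambda=0$, where $\gamma_\nu>0$ depends only on $\nu$.*

**Proof** By Lemma 3, the values at the origin of any two members of $\mathcal C_n$ differ by less than $1=2c$. So $|f_n^*-f(0)|\le c$ whenever the true pair belongs to $\mathcal C_n$. By Lemma 2 and Markov's inequality, the true pair is excluded with probability at most
$$\exp\{-N[\mathcal E(p)-C_0\eta_n(p)-C/m]\}.$$
Since $\eta_n(p)\ge1/m$, the bound follows.

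In case (a) the assumption is empty. In case (b) use $|k_{\bar\rho}|\le1/r$. In cases (c) and (d), Lemma 1 allows $r=1/2$, so the right side of Assumption 2 is $20\gamma^2/(1+\omega^2)$. Now apply Lemma 4, with $\gamma_\nu^2=\min\{1,c_\nu/(C_\nu+20)\}$. ¶

If $\gamma<\pi$, Lemma 1 gives a positive $r$ for the whole of $\mathcal P(J)$. Case (b) then proves the first half of (3). Case (c) completes the proof of (4). The three statements in (5) follow from Lemma 4, (4), (9) and case (d).

**Theorem 3.** *If all the observations (1) are available, there is an estimator, depending only on $c$, $L$, $\alpha$ and $d$, that is efficient at every $p$ satisfying Assumption 1, $\rho_p(2c)>0$ and $\int\log(1+|x|)p(x)\,dx<\infty$.*

**Proof** Let $\mathcal Q_l$ consist of the $p\in\mathcal P(l)$ with $\rho_p(1)\ge1/l$ and $\int\log(1+|x|)p(x)\,dx\le l$. These families increase, and they exhaust the stated class. On $\mathcal Q_l$ we have, for every $R>0$,
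$$\eta_n(p)^2\le\frac{2R}m+\frac l{\log(1+R)} .$$
Hence $\eta_n\to0$ uniformly on $\mathcal Q_l$.

By Theorem 2(b), there are estimators $f^*_{n,l}$ and increasing integers $n_l$ such that the error probability of $f^*_{n,l}$ is at most $\exp\{-N[\mathcal E(p)-1/l]\}$ for all $n\ge n_l$, $f\in\Sigma$ and $p\in\mathcal Q_l$. Use $f^*_{n,l}$ for $n_l\le n<n_{l+1}$. ¶

## 4 Proof of Lemmas

**Proof of Lemma 1.** Let $a=\sqrt p$. By evenness and the Cauchy–Schwarz inequality, for $x\ge0$,
$$p(x)=-2\int_x^\infty aa'\le\gamma\Big(\int_{|y|>x}p\Big)^{1/2}.\tag{10}$$
In particular $p\le\gamma$.

The functions $\sqrt p$ and $\sqrt q$ are mixtures of indicators of centered intervals. The overlap of two such intervals is even and nonincreasing in the size of the shift, so the same is true of $\rho_{pq}$. The bound $\|a(\cdot-u)-a\|\le\gamma|u|$ gives the Lipschitz property. It also gives $1-\rho_p(u)\le\gamma^2u^2/2$.

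Let $T=\int_{|x|>1/2}p$. Then
$$\rho_p(1)\ge\int\min\{p(x),p(x-1)\}\,dx=T.$$
Write $a=(a-a(\frac12))_++\min\{a,a(\frac12)\}$. The first summand vanishes outside $[-\frac12,\frac12]$, so its norm is at most $\gamma/\pi$ by Wirtinger's inequality. The second has squared norm $p(\frac12)+T$, which is at most $(1+\gamma)\sqrt T$ by (10). Since $\|a\|=1$, we get $(1-\gamma/\pi)_+^2\le(1+\gamma)\sqrt T$. ¶

**Proof of Lemma 2.** Fix a cell $\Delta_j$ and put $p_*=p(\cdot-f(t_j))$. Divide the line into $M=m^4$ intervals, each of $p_*$-probability $1/M$. For $v\in\mathcal V$, let $v^+$ equal, on each interval, the supremum of $v$ there, rounded up to a multiple of $1/M$. Then $v\le v^+\le m$, and $v^+$ ranges over a nonrandom set of at most $(mM)^M$ functions.

At most $4\gamma m$ of the intervals contain a jump of $v$. Hence
$$\int(v^+-v)\,p_*\le(1+4\gamma m^2)/M .$$
For $i/n\in\Delta_j$, the density of $Y_{in}$ differs from $p_*$ in $L^1$ by at most $2p(0)|f(i/n)-f(t_j)|\le Cn^{-\alpha/2}$. Since $\int vp_*\ge1/m$, it follows that
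$$E_{f,p}\,v^+(Y_{in})\le(1+C/m)\int vp_* .$$
The exponential of the $j$th term of $D_n(f,p)$ is therefore at most
$$(1+C/m)^{n_j}\sum_{v^+}\ \prod_{i/n\in\Delta_j}\frac{v^+(Y_{in})}{E_{f,p}\,v^+(Y_{in})},$$
and its mean is at most $(1+C/m)^{n_j}(mM)^M$. The cells are independent, there are $O(\sqrt N)$ of them, and $\sum_jn_j=O(N)$. Since $\sqrt N\,M\log(mM)=o(N/m)$, the lemma follows. ¶

**Proof of Lemma 3.** Let $\eta=\max\{\eta_n(p),\eta_n(q)\}\in[1/m,1]$. Fix a cell and put
$$p_*=p(\cdot-f(t_j)),\qquad q_*=q(\cdot-g(t_j)).$$
Let $p_\circ=\lfloor mp_*\rfloor/m$ and $q_\circ=\lfloor mq_*\rfloor/m$. By unimodality, each of these has at most $2\gamma m$ jumps. Also $\int(p_*-p_\circ)\le\eta^2$ and $\int(q_*-q_\circ)\le\eta^2$.

Let $v$ be $\sqrt{q_\circ/p_\circ}$ clipped to $[\eta,1/\eta]$, with the convention $0/0=1$, and made right-continuous. Both $v$ and $1/v$ belong to $\mathcal V$. Since $vp_\circ\le\sqrt{p_\circ q_\circ}+\eta p_\circ$ almost everywhere,
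$$\int vp_*\le\int\sqrt{p_*q_*}+2\eta\le\rho_{pq}(u(t_j))+2\eta .$$
The last step uses Lemma 1 and the inequality $|f(t_j)-g(t_j)|\ge u(t_j)$. The same bound holds for $\int v^{-1}q_*$.

Use $v$ in $D_n(f,p)$ and $1/v$ in $D_n(g,q)$. The terms containing the data cancel, and we obtain
$$D_n(f,p)+D_n(g,q)\ge2\sum_jn_j\phi(t_j),\qquad\phi(t)=-\log\big[\rho_{pq}(u(t))+2\eta\big].$$
The function $\phi$ is bounded by $C\log m$ in absolute value and is $\alpha$-Hölder with constant $Cm$. Therefore
$$D_n(f,p)+D_n(g,q)\ge2N\Big[\int_{W_\lambda}\phi(t)\,dt-C\eta\Big].\tag{11}$$

It remains to bound this integral. Put $a=\sqrt p$, $b=\sqrt q$ and $e=a-b$. By evenness, $\rho_{pq}(u)=\bar\rho(u)-\frac12\langle e,e\rangle_u$. The inequality $\log x\le x-1$ gives, for $0\le u\le1$,
$$-\log[\rho_{pq}(u)+2\eta]\ge-\log\bar\rho(u)+\frac{\langle e,e\rangle_u}{2\bar\rho(u)}-\frac{2\eta}r .$$
Next,
$$\log\bar\rho-\tfrac12\log(\rho_p\rho_q)=\tfrac12\log\Big(1+\frac{(\rho_p-\rho_q)^2}{4\rho_p\rho_q}\Big)\le\frac{(\rho_p-\rho_q)^2}{8r^2}.$$
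Since $\|a\|=\|b\|$,
$$\rho_p(u)-\rho_q(u)=\int(\cos\omega u-1)\,\hat e\,(\hat a+\hat b)\,d\omega .$$
Here $1-\cos\omega u\le\min(2,\omega^2/2)\le\sqrt5\,|\omega|/\sqrt{1+\omega^2}$, and $\|\omega(\hat a+\hat b)\|\le2\gamma$. By the Cauchy–Schwarz inequality,
$$(\rho_p(u)-\rho_q(u))^2\le20\gamma^2\int\frac{|\hat e(\omega)|^2}{1+\omega^2}\,d\omega .$$
Insert these bounds in (6), noting that $\rho_p(0)=\rho_q(0)=1$. This gives
$$\int_{W_\lambda}\phi\ge\frac{\mathcal E(p)+\mathcal E(q)}2+\frac V2\int\Big[\lambda+k_{\bar\rho}(\omega)-\frac{5\gamma^2}{r^2(1+\omega^2)}\Big]|\hat e(\omega)|^2\,d\omega-C\eta .$$
The middle term is zero if $p=q$, and it is nonnegative otherwise by Assumption 2. Together with (11), this proves the lemma. ¶

**Proof of Lemma 4.** Since $k(\omega)\to0$ at infinity, $\kappa_\nu\ge0$. For $\nu=1$ we have $k(\omega)=\sin\omega/\omega$. For $1<\nu<2$ the function $-w'$ is strictly increasing, so
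$$k(2\pi)=\frac1{2\pi}\int_0^1(-w'(u))\sin2\pi u\,du<0 .$$
For $\nu=2$ we have $k(\omega)=2(1-\cos\omega)/\omega^2\ge0$.

For $\nu>2$ we have $w(1)=w'(1)=0$, and $w''$ is positive and integrable. Two integrations by parts give
$$k(\omega)=\omega^{-2}\int_0^1w''(u)(1-\cos\omega u)\,du .$$
Thus $k$ is positive and continuous, and $\omega^2k(\omega)\to\nu(\nu-1)$. It follows that $k(\omega)\ge c_\nu/(1+\omega^2)$.

Now let $\gamma\le1$ and put $\psi=1/\bar\rho-1$. By Lemma 1, $\bar\rho\ge1-\gamma^2/2\ge1/2$ on $[0,1]$. Hence $0\le\psi\le\gamma^2$ and $|k_{\bar\rho}-k|\le\gamma^2$.

The Fourier representation shows that $\bar\rho\in C^2$, $\bar\rho'(0)=0$ and $|\bar\rho''|\le\gamma^2$. So $\psi(0)=\psi'(0)=0$, and $|\psi'|,|\psi''|\le20\gamma^2$ on $[0,1]$. For $\nu>2$, two integrations by parts leave no boundary terms:
$$|k_{\bar\rho}(\omega)-k(\omega)|=\omega^{-2}\Big|\int_0^1(w\psi)''\cos\omega u\,du\Big|\le C'_\nu\gamma^2\omega^{-2}.$$
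Combining the two bounds gives $|k_{\bar\rho}-k|\le C_\nu\gamma^2/(1+\omega^2)$, and the last assertion follows. ¶

## References

[1] Beran, R. (1974) Asymptotically efficient adaptive rank estimates in location models. *Ann. Statist.* **2** 63–74.

[2] Birgé, L. (1983) Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65** 181–237.

[3] Boroumand, P. and Guillén i Fàbregas, A. (2022) Universal Neyman–Pearson classification with a known hypothesis. arXiv:2206.11700.

[4] Chichignoud, M. and Lederer, J. (2014) A robust, adaptive M-estimator for pointwise estimation in heteroscedastic regression. *Bernoulli* **20** 1560–1599.

[5] Compton, S. and Valiant, G. (2025) Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

[6] Gupta, S., Lee, J.C.H. and Price, E. (2023) Finite-sample symmetric mean estimation with Fisher information rate. *Proc. 36th Conference on Learning Theory.*

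[7] Hoeffding, W. (1965) Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* **36** 369–401.

[8] Huber, P.J. (1965) A robust version of the probability ratio test. *Ann. Math. Statist.* **36** 1753–1758.

[9] Korostelev, A.P. (1996) A minimaxity criterion in nonparametric regression based on large-deviations probabilities. *Ann. Statist.* **24** 1075–1083.

[10] Korostelev, A.P. and Spokoiny, V.G. (1995) Exact asymptotics of minimax Bahadur risk in Lipschitz regression. Preprint, Weierstrass Institute, Berlin.

[11] Linton, O. and Xiao, Z. (2007) A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory* **23** 371–413.

[12] Pólya, G. (1949) Remarks on characteristic functions. *Proc. Berkeley Symp. Math. Statist. Probab.* 115–123.

[13] Puhalskii, A. and Spokoiny, V. (1998) On large-deviation efficiency in statistical inference. *Bernoulli* **4** 203–272.

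[14] Rukhin, A.L. (1982) Adaptive procedures in multiple decision problems and hypothesis testing. *Ann. Statist.* **10** 1148–1162.

[15] Saumard, A. and Wellner, J.A. (2014) Log-concavity and strong log-concavity: a review. *Statist. Surveys* **8** 45–114.

[16] Stein, C. (1956) Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 187–195.

[17] Stone, C.J. (1975) Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.

[18] Wang, Q. and Gao, C. (2026) Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
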